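\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cO{\mathcal{O}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{The Optimal Lipschitz Bound for Deep Scattering Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we find the best Lipschitz bound for a scattering network with prescribed filters and nonexpansive pointwise nonlinearities $\CC\to\CC$. Earlier bounds use a product of Bessel bounds or a linear program. Ours is a backward recursion, and it is attained for every family of integrable filters, in every dimension and at finite or infinite depth. A single generic activation function, used with distinct biases, attains it for all filters at once. The formula extends to networks with aggregation. Examples show that the earlier bounds can exceed it by a factor exponential in the depth.
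\end{abstract}

\section{Introduction}

The Lipschitz constant of a convolutional network controls how its features react to noise and to deformation. Mallat \cite{Mallat} proves that the wavelet scattering transform is nonexpansive. Wiatowski and B\"olcskei \cite{WB} extend this to general filters with Bessel bound at most one. Balan, Singh and Zou \cite[Theorem 2.1]{BSZ} allow arbitrary Bessel bounds and arbitrary $1$-Lipschitz nonlinearities $\CC\to\CC$. They bound the squared Lipschitz constant by a product with one factor for each layer. In \cite{ZBS} the same authors replace the product by a linear program. They observe that the program is tight if only three Bessel bounds per layer are known, but can be far from tight for the filters at hand.

Here we determine the best constant for each family of filters. The upper bound is a short weighted energy estimate. It is of the same kind as the multiplier, dynamic programming and diagonal rescaling arguments in \cite{Fazlyab,Pauli,Kuang}. The main work is to prove that this bound is always attained. Consequently, no method can give a smaller constant under the hypotheses of \cite[Theorem 2.1]{BSZ}.

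Results of this type are familiar in robust control. Scaled small gain conditions are exact for time-varying perturbations with memory \cite{MT,Shamma}, which can move energy between frequencies at no cost, and we borrow that idea. Static nonlinearities are compared with time-varying gains in \cite{FSS}, and an exactness theorem for static nonlinearities is obtained in \cite{KS} after enlarging the dimension of the signals. In our problem the dimension is fixed, and a nonlinearity sees one complex number and does not know its position. We therefore construct an input from which every node can read the position, however the filters are related to each other.

Optimality in this paper refers to the whole class of nonlinearities in \cite{BSZ}. A particular one, such as the modulus or the ReLU, may give a smaller constant, and methods such as \cite{Fazlyab} use monotonicity for this purpose. For real-valued nonlinearities we prove two-sided estimates, but not an exact formula.

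Section 2 contains the main theorem and its real variant. Section 3 treats networks in which branches merge. Section 4 compares the formula with the bounds of \cite{BSZ,ZBS}.

\section{Scattering Network}

We begin with the notation. The paths of the network form a countable rooted tree $Q$ with root $\emptyset$. A path $q\ne\emptyset$ has a length $\abs q$, a parent $q^-$, a filter $g_q\in L^1(\RR^d)$ and a nonlinearity $\sigma_q\in\cS$. Here $\cS$ is the set of $1$-Lipschitz maps $\CC\to\CC$ that vanish at $0$; the last condition is needed for them to act on $L^2$. With locally uniform convergence, $\cS$ is a compact metrizable space. Each path also has an output filter $\phi_q\in L^1(\RR^d)$. For $f\in L^2(\RR^d)$ put
\[
U[\emptyset]f=f,\qquad U[q]f=\sigma_q(U[q^-]f*g_q),\qquad \Phi(f)=\{U[q]f*\phi_q\}_{q\in Q}.
\]
We write $|||\cdot|||$ for the norm of $\ell^2(Q;L^2)$ and $\Lip(\Phi)\in[0,\infty]$ for the Lipschitz constant. The Fourier transform is $\hat f(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$.

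Consider the recursion
\begin{equation}\label{eq:rec}
\Lambda_q=\sup_{\omega\in\RR^d}\Big(\abs{\hat\phi_q(\omega)}^2+\sum_{r:\,r^-=q}\Lambda_r\abs{\hat g_r(\omega)}^2\Big),\qquad q\in Q,
\end{equation}
with values in $[0,\infty]$ and $0\cdot\infty=0$. At finite depth it is solved starting from the last layer. In general we solve it on each finite subtree containing the root and take the supremum over these subtrees. By monotone convergence, this gives the least solution of \eqref{eq:rec}. Set $\Lambda=\Lambda_\emptyset$.

\begin{theorem}\label{thm:main}
Consider a scattering network of finite or infinite depth.
\begin{enumerate}
\item[(i)] For all nonlinearities $\sigma_q\in\cS$ and all $f,h\in L^2(\RR^d)$,
\[
|||\Phi(f)-\Phi(h)|||\le\Lambda^{1/2}\norm{f-h}_2 .
\]
\item[(ii)] Fix pairwise distinct biases $b_q\in\CC$. There is a dense $G_\delta$ set $\mathcal G\subset\cS$, independent of $d$ and of the filters, such that for every $\sigma\in\mathcal G$ the network with $\sigma_q(z)=\sigma(z+b_q)-\sigma(b_q)$ satisfies
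\[
\Lip(\Phi)=\Lambda^{1/2}.
\]
\end{enumerate}
In particular, for every family of filters, the maximum of $\Lip(\Phi)$ over the nonlinearities is $\Lambda^{1/2}$.
\end{theorem}

We first prove four lemmas. In view of Section 3, the first three allow filters with values in spaces $E_l=\CC^{n_l}$, $1\le l\le n$, regarded as real Euclidean spaces. The first lemma reduces the construction to compactly supported filters.

\begin{lemma}\label{lem:local}
Let $g_l\in L^1(\RR^d;E_l)$ be nonzero. There are nonzero $k_l\in C_c(\RR^d;E_l)$ and real $u^{(m)}\in C_c(\RR^d)$ such that $u^{(m)}*g_l\to k_l$ locally uniformly for every $l$.
\end{lemma}

\begin{proof}
By listing the nonzero real coordinates, we may assume that the $g_l$ are real and scalar. Let $\mathcal R$ be the convolution ring of compactly supported real measures. The Fourier transform of a nonzero element of $\mathcal R$ is real-analytic, hence nonzero almost everywhere. So $\mathcal R$ is an integral domain, and the $\mathcal R$-module $\mathcal M\subset L^1$ generated by the $g_l$ is torsion-free. Thus $\mathcal M$ embeds in a finite-dimensional vector space over the field of fractions. This field is infinite, so some linear functional is nonzero at every $g_l$. Clearing denominators gives an $\mathcal R$-linear map $\pi:\mathcal M\to\mathcal R$ with all $\pi(g_l)\ne0$. Fix a nonzero real $\chi\in C_c$ and put $k_l=\pi(g_l)*\chi\neq0$.

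Let $\Omega$ be a closed ball. Suppose that real measures $\mu_l$ on $\Omega$ satisfy $\sum_l\int u*g_l\,d\mu_l=0$ for all real $u\in C_c$. Then $\sum_l\check\mu_l*g_l=0$, where $\check\mu_l$ is the reflection of $\mu_l$. Apply $\pi$, convolve with $\chi$ and evaluate at $0$. This gives $\sum_l\int k_l\,d\mu_l=0$. By the Hahn--Banach theorem, $(k_l)_l$ is a uniform limit on $\Omega$ of tuples $(u*g_l)_l$. Now let $\Omega$ increase to $\RR^d$.
\end{proof}

The second lemma makes all the responses oscillate while their supports stay bounded.

\begin{lemma}\label{lem:osc}
Let $k_l\in C_c(\RR^d;E_l)$ be nonzero. There are finitely supported real measures $\psi_j$, finitely supported probability measures $\nu_j$, vectors $\xi_j\to0$ and nonzero functions $0\le p_l\in C_c(\RR^d)$ such that $v_{l,j}=\psi_j*k_l/\norm{\psi_j*k_l}_2$ is well defined and, as $j\to\infty$,
\[
\norm{v_{l,j}+v_{l,j}(\cdot+\xi_j)}_2\to0,\qquad \nu_j*\abs{v_{l,j}}^2\to p_l\quad\text{uniformly}.
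\]
\end{lemma}

\begin{proof}
Choose a nonzero real coordinate of each $k_l$, and let $k$ be the convolution of these coordinates. It is nonzero and compactly supported, so it is not real-analytic, and $\hat k$ cannot decay exponentially. Hence there are $\omega_j$ with $\abs{\omega_j}\ge j$ and $\abs{\hat k(\omega_j)}\ge e^{-\abs{\omega_j}/j}$. Put
\[
N_j=\lceil\abs{\omega_j}\rceil,\qquad \xi_j=\frac{\omega_j}{2\abs{\omega_j}^2},\qquad
\psi_j=\Big(\frac{\delta_0-\delta_{\xi_j}}2\Big)^{*N_j}.
\]
Then $\psi_j$ is supported in the closed unit ball, and $\abs{\hat\psi_j(\omega)}=\abs{\sin(\pi\xi_j\cdot\omega)}^{N_j}$ equals $1$ at $\omega_j$. Since each factor of $\hat k$ is bounded, there are positive constants independent of $j$ with
\[
\norm{\psi_j*k_l}_2\ge c\norm{\psi_j*k_l}_1\ge c\abs{\hat k_l(\omega_j)}\ge c'e^{-N_j/j}.
\]
Let $0<\eta<1$. We use Plancherel's theorem and split the integral according to whether $\cos^2(\pi\xi_j\cdot\omega)\le\eta$:
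\begin{align*}
\norm{v_{l,j}+v_{l,j}(\cdot+\xi_j)}_2^2
&=4\int\cos^2(\pi\xi_j\cdot\omega)\abs{\hat v_{l,j}(\omega)}^2d\omega\\
&\le4\eta+C(1-\eta)^{N_j}e^{2N_j/j}.
\end{align*}
The last term tends to zero, which proves the first assertion.

Fix a probability density $\chi\in C_c$. The functions $\chi*\abs{v_{l,j}}^2$ are uniformly bounded and equicontinuous, are supported in a fixed ball, and have integral one. Along a subsequence they converge uniformly to nonzero functions $p_l$. For fixed $j$ the functions $\abs{v_{l,j}}^2$ are uniformly continuous. So we can replace $\chi\,dx$ by a finitely supported probability measure $\nu_j$, with uniform error at most $1/j$.
\end{proof}

For a finite network, we give $L^\infty(\RR^d)$ the topology of the seminorms $u\mapsto\sup_\Omega\abs{u*g}$, where $\Omega$ is a ball and $g$ is a filter of the network. Countably many seminorms suffice. A bounded sequence $u_j$ that converges weak$^*$ also converges in this topology, because the functions $u_j*g$ are equicontinuous and converge pointwise.

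We call a map $E_l\to\CC$ \emph{regular} if it is $C^1$ in the real sense, compactly supported, $1$-Lipschitz, and vanishes at $0$. The next lemma prescribes the derivatives of the nonlinearities in one layer and, at the same time, the signals seen by the next layer.

\begin{lemma}\label{lem:layer}
Let $g_l\in L^1(\RR^d;E_l)$ be nonzero. Let $A_l(x):E_l\to\CC$ be real-linear maps, continuous in $x\in\RR^d$, with $\sup_x\norm{A_l(x)}<1$. Let $\cO_l\subset L^\infty$ be an open set containing a real function $u_l\in C_c$. Fix a closed ball $\Omega$, a number $\epsilon>0$ and a finite set $I\subset(0,1]$.

Then there are a real $u\in C_c$, numbers $t_l>0$ and regular maps $\sigma_{l,\alpha}$ such that, for all $l$ and $\alpha\in I$, the function $z=u*g_l$ satisfies
\begin{equation}\label{eq:layer}
\int_\Omega\norm{D\sigma_{l,\alpha}(z(x))-A_l(x)}\,dx<\epsilon,
\qquad \sigma_{l,\alpha}(z)\in\alpha t_l\,\cO_l .
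\end{equation}
The continuous functions $z$ satisfying \eqref{eq:layer} form an open set for locally uniform convergence. If the maps $A_l(x)$ are real-valued, so are the $\sigma_{l,\alpha}$.
\end{lemma}

\begin{proof}
The openness holds for any regular map, since the map and its derivative are bounded and continuous. We construct the maps and the input in five steps.

\emph{Step 1: tolerances.} Let $C=\max_l\norm{u_l}_\infty$. Choose a neighborhood $\mathcal V$ of $0$ with $u_l+\mathcal V+\mathcal V\subset\cO_l$ for all $l$. A bounded sequence that converges in $L^1_{\rm loc}$ converges weak$^*$. Hence, after enlarging $\Omega$ and decreasing $\epsilon$, we may assume that
\begin{equation}\label{eq:tol}
\norm{u'}_\infty\le C\ \text{ and }\ \int_\Omega\abs{u'-u_l}<\epsilon
\quad\Longrightarrow\quad u'\in u_l+\mathcal V .
\end{equation}
Choose $\delta>0$ such that, for $x\in\Omega$ and $\abs{x'-x}<\delta$,
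\begin{equation}\label{eq:cont}
\norm{A_l(x')-A_l(x)}+\abs{u_l(x')-u_l(x)}\le\epsilon/(2\abs\Omega).
\end{equation}
Take $k_l,u^{(m)}$ from Lemma \ref{lem:local}, and then $\psi_j,\nu_j,\xi_j,v_{l,j},p_l$ from Lemma \ref{lem:osc}.

\emph{Step 2: an index that determines the position.} The support function of a compact set is differentiable almost everywhere. So there is $\theta\in\RR^d$ such that, for each $l$, the function $y\mapsto\theta\cdot y$ has a unique minimizer $y_l$ on $\operatorname{supp}p_l$. By compactness, for small $\beta>0$ the nonempty open set
\[
P_l=\{y:\ p_l(y)>0,\ \theta\cdot y<\theta\cdot y_l+\beta\}
\]
lies in the open ball of radius $\delta$ about $y_l$. Choose $x_1,\dots,x_N$ such that the sets $x_i+P_l$ cover $\Omega$ for each $l$. Number them so that $\theta\cdot x_i$ is nondecreasing. For $x\in\Omega$ define
\[
J=J_l(x)=\max\{i:\ p_l(x-x_i)>0\}.
\]
If $x-x_i\in P_l$, then $J\ge i$, so $\theta\cdot(x-x_J)\le\theta\cdot(x-x_i)$. Hence $x-x_J\in P_l$, and
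\begin{equation}\label{eq:position}
\abs{x-(x_J+y_l)}<\delta .
\end{equation}

\emph{Step 3: a signal whose size determines the index.} For $T>1$ and independent standard real Gaussian variables $\gamma_{i,y}$, put
\[
w_j=\sum_{i=1}^N\ \sum_{y\in\operatorname{supp}\nu_j}T^{4i}\,\nu_j(\{y\})^{1/2}\,\gamma_{i,y}\,\delta_{x_i+y},
\qquad Z_{l,j}=w_j*v_{l,j}.
\]
Fix $l$ and $x\in\Omega$, and let $W=T^{-8J}\,\EE\abs{Z_{l,j}(x)}^2$. By Lemma \ref{lem:osc},
\[
\lim_{T\to\infty}\lim_{j\to\infty}W=\lim_{T\to\infty}\sum_{i\le J}T^{8(i-J)}p_l(x-x_i)=p_l(x-x_J)>0 .
\]
Define the exceptional set
\[
X_{l,j}=\big\{x\in\Omega:\ \abs{Z_{l,j}(x)}\notin[T^{4J_l(x)-1},T^{4J_l(x)+1}]\big\}.
\]
One real coordinate of $T^{-4J}Z_{l,j}(x)$ is Gaussian with variance at least $W/(2n_l)$. Markov's inequality and the bound on the density of this coordinate give
\[
\mathbb P(x\in X_{l,j})\le T^{-2}W+T^{-1}(2n_l/W)^{1/2}.
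\]
By Fubini's theorem, the reverse Fatou lemma and dominated convergence, $\limsup_j\EE\abs{X_{l,j}}\to0$ as $T\to\infty$.

Let $\eta=\epsilon/(4+4C)$. We fix $T$ so large that $\sum_l\EE\abs{X_{l,j}}<\eta/3$ for all large $j$, and
\begin{equation}\label{eq:T}
\sup_{l,x}\norm{A_l(x)}+2(1+C)/\log T\le1 .
\end{equation}
By independence,
\[
\EE\sum_l\norm{Z_{l,j}+Z_{l,j}(\cdot+\xi_j)}_2^2=\sum_{i,l}T^{8i}\norm{v_{l,j}+v_{l,j}(\cdot+\xi_j)}_2^2\to0 .
\]
Two nonnegative random variables are both at most three times their means with probability at least $1/3$. So for each large $j$ we can fix a realization of $w_j$ in such a way that
\begin{equation}\label{eq:good}
\abs{X_{l,j}}<\eta,\qquad \norm{Z_{l,j}+Z_{l,j}(\cdot+\xi_j)}_2\to0\qquad\text{for all }l.
\end{equation}

\emph{Step 4: the nonlinearities.} Take $\zeta\in C_c^1((-2,2))$ with $0\le\zeta\le1$, $\abs{\zeta'}\le2$ and $\zeta=1$ on $[-1,1]$. The functions $\zeta_i(z)=\zeta(\log_T\abs z-4i)$, $1\le i\le N$, are supported in disjoint annuli outside the unit ball, and $\abs{\nabla\zeta_i(z)}\le2/(\abs z\log T)$. Define
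\[
\tau_l^{\rm odd}(z)=\sum_i\zeta_i(z)\,A_l(x_i+y_l)z,\qquad
\tau_l^{\rm ev}(z)=\sum_i\zeta_i(z)\,u_l(x_i+y_l),
\]
and $\tau_{l,\alpha}=\tau_l^{\rm odd}+\alpha\tau_l^{\rm ev}$. By \eqref{eq:T}, $\tau_{l,\alpha}$ is regular. It is real-valued if the $A_l(x)$ are. For $x\in\Omega\setminus X_{l,j}$ we have
\[
D\tau_{l,\alpha}(Z_{l,j}(x))=A_l(x_J+y_l),\qquad \tau_l^{\rm ev}(Z_{l,j}(x))=u_l(x_J+y_l).
\]
Therefore \eqref{eq:cont}, \eqref{eq:position} and \eqref{eq:good} give
\begin{equation}\label{eq:approx}
\int_\Omega\Big(\norm{D\tau_{l,\alpha}(Z_{l,j})-A_l}+\abs{\tau_l^{\rm ev}(Z_{l,j})-u_l}\Big)<\frac\epsilon2+(2+2C)\eta=\epsilon .
\end{equation}
By \eqref{eq:tol}, $\tau_l^{\rm ev}(Z_{l,j})\in u_l+\mathcal V$.

The odd part $Y_j=\tau_l^{\rm odd}(Z_{l,j})$ may be large, but it tends to zero weak$^*$. Indeed, $\tau_l^{\rm odd}$ is odd, bounded, Lipschitz and independent of $j$. So $Y_j$ is bounded in $L^\infty$, and $\norm{Y_j+Y_j(\cdot+\xi_j)}_2\to0$ by \eqref{eq:good}. For $\varphi\in C_c$,
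\[
2\int Y_j\varphi=\int\big(Y_j+Y_j(\cdot+\xi_j)\big)\varphi+\int Y_j\big(\varphi-\varphi(\cdot-\xi_j)\big)\to0 .
\]
We can thus fix $j$ such that $\alpha^{-1}\tau_l^{\rm odd}(Z_{l,j})\in\mathcal V$ for all $l$ and $\alpha\in I$. Then $\tau_{l,\alpha}(Z_{l,j})\in\alpha\cO_l$.

\emph{Step 5: the input.} Put $t_l=\norm{\psi_j*k_l}_2$ and $\sigma_{l,\alpha}=t_l\tau_{l,\alpha}(\cdot/t_l)$. By Step 4, \eqref{eq:layer} holds for $z=t_lZ_{l,j}=w_j*\psi_j*k_l$. The measure $w_j*\psi_j$ is finitely supported, so this function is the locally uniform limit of $(w_j*\psi_j*u^{(m)})*g_l$. By openness we may take $u=w_j*\psi_j*u^{(m)}$ with $m$ large.
\end{proof}

We call a family $(h_q)_{q\in Q}$ in $L^2$ \emph{subordinate} if $\abs{h_q}\le\abs{h_{q^-}*g_q}$ almost everywhere for each $q\ne\emptyset$. The differences $U[q]f-U[q]h$ form such a family. The fourth lemma is a converse.

\begin{lemma}\label{lem:realize}
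Let $Q$ be finite, and let $L$ be the supremum of $\Lip(\Phi)$ over all $\sigma_q\in\cS$. Every subordinate family satisfies
\begin{equation}\label{eq:realize}
\sum_q\norm{h_q*\phi_q}_2^2\le L^2\norm{h_\emptyset}_2^2 .
\end{equation}
If all $h_q$ are real, the same holds when $L$ is defined using only real inputs and real-valued nonlinearities.
\end{lemma}

\begin{proof}
If $g_q=0$, all signals vanish at $q$ and its descendants, and we delete these paths. We claim the following. Given continuous fields $A_q(x)$ of real-linear maps with $\sup_x\norm{A_q(x)}<1$, a closed ball $\Omega$ and $\epsilon>0$, there are a real $f\in C_c$ and regular $\sigma_q$ with
\begin{equation}\label{eq:claim}
\int_\Omega\norm{D\sigma_q(U[q^-]f*g_q)-A_q}<\epsilon\qquad(q\ne\emptyset).
\end{equation}

We use induction on the depth; depth zero is trivial. For each child $l$ of the root, the induction hypothesis gives an input $u_l$ and nonlinearities for the subtree rooted at $l$. Let $\cO_l$ be the set of bounded inputs for which that subtree satisfies \eqref{eq:claim}. This set is open. Indeed, if a sequence of inputs converges, then the arguments of the first nonlinearities converge locally uniformly. Their values converge boundedly and pointwise, hence weak$^*$, and so on through the layers. Lemma \ref{lem:layer} with $I=\{1\}$ now gives $f$ and the $\sigma_l$, with $U[l]f\in t_l\cO_l$. Replacing each nonlinearity $\sigma$ strictly below $l$ by $t_l\sigma(\cdot/t_l)$ proves the claim.

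For measurable fields $A=(A_q)$ of norm at most one, define
\[
h^A_\emptyset=h_\emptyset,\qquad h_q^A=A_q\,(h^A_{q^-}*g_q).
\]
Suppose that $A_q=D\sigma_q(U[q^-]f*g_q)$ with regular $\sigma_q$. By induction on $\abs q$, the Lipschitz property and dominated convergence give
\[
s^{-1}\big(U[q](f+sh_\emptyset)-U[q]f\big)\to h_q^A\quad\text{in }L^2\quad\text{as }s\downarrow0 .
\]
So \eqref{eq:realize} holds for $h^A$. Dominated convergence also shows that $h_q^A\in L^2$ depends continuously on $A\in L^1_{\rm loc}$, among fields of norm at most one. Every such field is a limit of the fields allowed in the claim, by mollifying and multiplying by a constant less than one. Hence \eqref{eq:realize} holds for every $h^A$.

Finally, let $y_q=h_{q^-}*g_q$ and
\[
A_q(x)z=h_q(x)\,\frac{\re\langle z,y_q(x)\rangle}{\abs{y_q(x)}^2},
\]
with $A_q(x)=0$ where $y_q(x)=0$. Then $\norm{A_q(x)}\le1$ and $h^A_q=h_q$. If the $h_q$ are real, all the maps and inputs used above are real-valued.
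\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both $\Lip(\Phi)$ and $\Lambda$ are suprema over finite subtrees. Assume first that $Q$ is finite. For a subordinate family, Plancherel's theorem and \eqref{eq:rec} give
\begin{equation}\label{eq:energy}
\norm{h_q*\phi_q}_2^2+\sum_{r^-=q}\Lambda_r\norm{h_r}_2^2\le\Lambda_q\norm{h_q}_2^2 .
\end{equation}
Summing over $q$ and cancelling the common terms proves (i).

Next we show that $L^2\ge\Lambda$, with $L$ as in Lemma \ref{lem:realize}. Unfolding the recursion gives
\begin{equation}\label{eq:unfold}
\Lambda=\sup_{(\omega_q)}\sum_q a_q^2\abs{\hat\phi_q(\omega_q)}^2,\qquad a_\emptyset=1,\quad a_q=a_{q^-}\abs{\hat g_q(\omega_{q^-})},
\end{equation}
where each path has its own frequency $\omega_q$. Take $\chi\ge0$ with $\norm\chi_2=1$, and let $\chi_R=R^{-d/2}\chi(\cdot/R)$. For $H\in L^\infty$ and $g\in L^1$,
\begin{equation}\label{eq:window}
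\norm{(\chi_RH)*g-\chi_R(H*g)}_2\le\norm H_\infty\int\abs{g(y)}\,\norm{\chi(\cdot-y/R)-\chi}_2\,dy,
\end{equation}
and the right side tends to zero as $R\to\infty$. Put $e_q(x)=e^{2\pi i\omega_q\cdot x}$ and consider the subordinate family
\[
h_\emptyset=\chi_Re_\emptyset,\qquad h_q=\abs{h_{q^-}*g_q}\,e_q .
\]
By \eqref{eq:window} and induction, $\norm{h_q-a_q\chi_Re_q}_2\to0$. Hence $\norm{h_q*\phi_q}_2\to a_q\abs{\hat\phi_q(\omega_q)}$. Lemma \ref{lem:realize} and \eqref{eq:unfold} yield $L^2\ge\Lambda$.

Now let $Q$ be arbitrary. We obtain (ii) from a category argument on blow-ups, of the kind used in \cite{MS}. For $\sigma\in\cS$ and $t>0$ let
\[
\sigma^{q,t}(z)=t^{-1}\big(\sigma(b_q+tz)-\sigma(b_q)\big).
\]
Take a finite set $F\subset Q\setminus\{\emptyset\}$ and a nonempty open set $\mathcal W\subset\cS^F$. The set of $\sigma$ such that $(\sigma^{q,t})_{q\in F}\in\mathcal W$ for some $t$ is open. We show that it is dense.

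Choose $(\tau_q)\in\mathcal W$ and $R$ such that every tuple agreeing with $(\tau_q)$ on $\{\abs z\le R\}$ lies in $\mathcal W$. Let $\rho\in\cS$ have Lipschitz constant $c<1$; such maps are dense. For small $t$ define
\[
\sigma(z)=\begin{cases}\rho(b_q)+t\,\tau_q((z-b_q)/t),&\abs{z-b_q}\le tR,\ q\in F,\\
\rho(z),&\abs{z-b_q}\ge\sqrt t\ \text{ for all }q\in F.\end{cases}
\]
On each piece, $\sigma$ is $1$-Lipschitz and $\abs{\sigma-\rho}\le2tR$. Different pieces are at distance at least $\sqrt t-tR$. So $\sigma$ is $1$-Lipschitz on their union once $4tR\le(1-c)(\sqrt t-tR)$. By Kirszbraun's theorem it has a $1$-Lipschitz extension to $\CC$, and this extension is within $2\sqrt t$ of $\rho$. Subtracting $\sigma(0)$ and letting $t\to0$ proves density.

Let $\mathcal G$ be the intersection of these sets over all $F$ and all $\mathcal W$ in a countable base. It is a dense $G_\delta$ by Baire's theorem. Fix $\sigma\in\mathcal G$ and a finite subtree, with feature map $\Phi_0$. The nonlinearities $\sigma^{q,t}$ produce the map $f\mapsto t^{-1}\Phi_0(tf)$, which has the same Lipschitz constant as $\Phi_0$. As $t$ varies, they approximate every tuple of elements of $\cS$. For a fixed input the features depend continuously on the nonlinearities, by dominated convergence. Hence $\Lip(\Phi_0)$ is at least the number $L$ of this subtree. Taking the supremum over subtrees proves (ii).
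\end{proof}

\begin{remark}\label{rem:compare}
Let $G_q=\sum_{r^-=q}\abs{\hat g_r}^2$. Let $B_m^{(1)},B_m^{(2)},B_m^{(3)}$ be the suprema of $\abs{\hat\phi_q}^2+G_q$, $G_q$ and $\abs{\hat\phi_q}^2$ over all frequencies and all $q$ of length $m$. At depth $M$, the bound of \cite{BSZ} for $\Lip(\Phi)^2$ is
\[
\Pi=B_0^{(1)}\prod_{m=1}^M\max\{1,B_m^{(1)}\}.
\]
The bound $P$ of \cite[Theorem III.1]{ZBS} is the maximum of $\sum_{m=0}^Mz_m$ over nonnegative variables with
\[
y_0=1,\quad y_{m+1}+z_m\le B_m^{(1)}y_m,\quad y_{m+1}\le B_m^{(2)}y_m,\quad z_m\le B_m^{(3)}y_m .
\]
By (ii), $\Lambda$ is at most $\Pi$, $P$, and any other bound for $\Lip(\Phi)^2$ that is valid for all nonlinearities in $\cS$.
\end{remark}

\begin{remark}
At infinite depth, \cite{BSZ} gives the sufficient condition $\Pi<\infty$. Theorem \ref{thm:main} shows that $\Phi$ is Lipschitz for every choice of nonlinearities if and only if $\Lambda<\infty$. If the same filters are used at every node, then $\Lambda$ is the least $\lambda\in[0,\infty]$ with $\abs{\hat\phi}^2+\lambda G\le\lambda$ everywhere.
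\end{remark}

Real signals have symmetric spectra, so a smaller bound is available for nonlinearities such as the modulus. Write $[g](\omega)=\frac12(\abs{\hat g(\omega)}^2+\abs{\hat g(-\omega)}^2)$. Define $\Lambda(\kappa)$ by \eqref{eq:rec}, with $[\phi_q]$ in place of $\abs{\hat\phi_q}^2$ and $\kappa^2[g_r]$ in place of $\abs{\hat g_r}^2$.

\begin{theorem}\label{thm:real}
Let $L_\RR$ be the supremum of the Lipschitz constants of $\Phi$ on real inputs, over all real-valued $\sigma_q\in\cS$. Then
\[
\Lambda(2/\pi)\le L_\RR^2\le\Lambda(1).
\]
\end{theorem}

\begin{proof}
We may assume that $Q$ is finite. The upper bound follows as in \eqref{eq:energy}, because $\abs{\hat h_q}$ is even when $h_q$ is real.

For the lower bound, fix frequencies $\omega_q$ and take independent uniform phases $\theta_q$. Put $c_q(x)=\cos(2\pi\omega_q\cdot x+\theta_q)$ and $y_q=c_{q^-}*g_q$. Let $s_q=\overline{y_q}/\abs{y_q}$, with $s_q=0$ where $y_q=0$. Then $\abs{y_q(x)}^2$ is a nonnegative quadratic form of trace $[g_q](\omega_{q^-})$, independent of $x$, evaluated at a uniform point of the unit circle. Diagonalize the form, and use Jensen's inequality for the Euclidean norm together with $\EE\abs{\cos\theta_q}=2/\pi$. This gives
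\[
m_q:=\EE\abs{y_q(x)}\ge\tfrac2\pi\,[g_q](\omega_{q^-})^{1/2}.
\]
Define $H_\emptyset=c_\emptyset$ and $H_q=c_q\re\big(s_q\,(H_{q^-}*g_q)\big)$. Put $a_\emptyset=1$ and $a_q=a_{q^-}m_q$. Then $\EE[H_q\mid\theta_q]=a_qc_q$. Indeed, the statement for $q^-$ gives $\EE[H_q\mid\theta_q,\theta_{q^-}]=a_{q^-}c_q\abs{y_q}$, and we average over $\theta_{q^-}$. By the conditional Jensen inequality,
\[
\EE\abs{H_q*\phi_q(x)}^2\ge\tfrac12a_q^2\,[\phi_q](\omega_q).
\]
The recursion for $H_q$, started from $h_\emptyset=\chi_Rc_\emptyset$, produces a real subordinate family with $\EE\norm{h_\emptyset}_2^2=\frac12$. By \eqref{eq:window}, $\norm{h_q-\chi_RH_q}_2\to0$ uniformly in the phases. Take expectations in Lemma \ref{lem:realize} and let $R\to\infty$. We get $L_\RR^2\ge\sum_qa_q^2[\phi_q](\omega_q)$. The supremum over the frequencies is at least $\Lambda(2/\pi)$, as in \eqref{eq:unfold}.
\end{proof}

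\section{Filter Aggregation}

\subsection{General merging}

We now let several branches enter one block. The network has finite layers $V_0=\{o\},V_1,\dots,V_M$. For $m\ge1$, each $v\in V_m$ carries a $1$-Lipschitz block $\sigma_v:\CC^{n_v}\to\CC$ with $\sigma_v(0)=0$. It is joined to each $w\in V_{m-1}$ by a filter $g_{wv}\in L^1(\RR^d;\CC^{n_v})$, which may be zero. With output filters $\phi_v\in L^1$, put
\[
U_of=f,\qquad z_v=\sum_wU_wf*g_{wv},\qquad U_vf=\sigma_v(z_v),\qquad\Phi(f)=\{U_vf*\phi_v\}_v .
\]
The case $n_v=1$ is the usual multichannel convolutional layer. A family is now subordinate if $\abs{h_v}\le\abs{\sum_wh_w*g_{wv}}$ almost everywhere for all $v\ne o$.

\begin{lemma}\label{lem:merge}
The supremum of $\Lip(\Phi)^2$ over the blocks equals the supremum of $\sum_v\norm{h_v*\phi_v}_2^2$ over the subordinate families with $\norm{h_o}_2=1$.
\end{lemma}

\begin{proof}
Differences of propagated signals are subordinate, which gives one inequality. For the other, delete the nodes that cannot be reached from $o$ through nonzero filters. The proof of Lemma \ref{lem:realize} applies once we find a real $f\in C_c$ and regular blocks with
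\begin{equation}\label{eq:claim2}
\int_\Omega\norm{D\sigma_v(z_v)-A_v}<\epsilon\qquad(v\ne o),
\end{equation}
for given $A_v,\Omega,\epsilon$ as in \eqref{eq:claim}. We shall arrange that one parent dominates the input of each block.

Call positive numbers $\Gamma$-separated if, for any two of them, the larger is at least $\Gamma$ times the smaller. We prove the following statement by descending induction on $m$.

\begin{quote}
There are $\Gamma\ge2$ and open sets $\cO_v$, $v\in V_m$, each containing a real function in $C_c$, with this property. Whenever the signals of layer $m$ lie in $s_v\cO_v$ for $\Gamma$-separated numbers $s_v$, regular blocks can be chosen in the later layers so that \eqref{eq:claim2} holds there.
\end{quote}

The case $m=M$ is trivial, and the case $m=0$ is what we need. Assume the statement for some $m\ge1$. Apply Lemma \ref{lem:layer} to all nonzero filters $g_{wv}$ with $v\in V_m$, using the data $A_v,\cO_v$ and
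\[
I=\{\Gamma^{-2i}:\ 0\le i<\abs{V_m}\}.
\]
We obtain $u$, $t_{wv}$ and $\sigma_{wv,\alpha}$. There are a ball $\Omega'$ and $\rho>0$ such that \eqref{eq:layer} persists for all continuous $z$ with $\sup_{\Omega'}\abs{z-u*g_{wv}}<\rho$. For $w\in V_{m-1}$ let
\[
\cO_w=\big\{u'\in L^\infty:\ \sup\nolimits_{\Omega'}\abs{(u'-u)*g_{wv}}<\rho/2\ \text{ for all }v\in V_m\big\}.
\]

Suppose the signals of layer $m-1$ lie in $s_w\cO_w$, where the $s_w$ are $\Gamma'$-separated. For $v\in V_m$, let $w$ have the largest $s_w$ among the nodes with $g_{wv}\ne0$. Then
\[
\sup\nolimits_{\Omega'}\abs{z_v/s_w-u*g_{wv}}\le\rho/2+C/\Gamma',
\]
where $C$ depends only on $u$, $\rho$ and the filters. Fix $\Gamma'>2+2C/\rho$. For every $\alpha\in I$, the block $\sigma_v=s_w\sigma_{wv,\alpha}(\cdot/s_w)$ satisfies \eqref{eq:claim2}, and its output lies in $s_v\cO_v$ with $s_v=\alpha t_{wv}s_w$.

We choose $\alpha$ for the nodes of $V_m$ one after another. An open interval $(s/\Gamma,s\Gamma)$ contains at most one candidate for $s_v$. So each earlier node excludes at most one element of $I$, and the $s_v$ can be made $\Gamma$-separated. The induction hypothesis supplies the remaining blocks.
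\end{proof}

\subsection{Aggregation across filters}

Suppose now that, for each $v$, the filters $g_{wv}$ with different $w$ occupy disjoint coordinates of $\CC^{n_v}$. Each block then receives the outputs of its filters as separate arguments. The $p$-norm blocks of \cite{BSZ} with $2\le p\le\infty$ are examples.

\begin{theorem}\label{thm:agg}
For such a network define, starting from the last layer,
\[
\Lambda_w=\Big\lVert\abs{\hat\phi_w}^2+\sum_{v\in V_{m+1}}\Lambda_v\abs{\hat g_{wv}}^2\Big\rVert_\infty,\qquad w\in V_m,
\]
where $V_{M+1}$ is empty. Then the supremum of $\Lip(\Phi)$ over all $1$-Lipschitz blocks is $\Lambda_o^{1/2}$.
\end{theorem}

\begin{proof}
We have $\abs{\sum_wh_w*g_{wv}}^2=\sum_w\abs{h_w*g_{wv}}^2$. So every subordinate family satisfies
\begin{equation}\label{eq:energy2}
\sum_{w\in V_m}\norm{h_w*\phi_w}_2^2+\sum_{v\in V_{m+1}}\Lambda_v\norm{h_v}_2^2\le\sum_{w\in V_m}\Lambda_w\norm{h_w}_2^2 .
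\end{equation}
Summing over $m$ gives the upper bound.

By the Riemann--Lebesgue lemma, the supremum defining $\Lambda_w$ is attained at some $\omega_w$. Put $e_w(x)=e^{2\pi i\omega_w\cdot x}$, $h_o=\chi_Re_o$ and $h_v=\abs{\sum_wh_w*g_{wv}}\,e_v$. By \eqref{eq:window}, $\norm{h_v-a_v\chi_Re_v}_2\to0$, where $a_o=1$ and $a_v=(\sum_wa_w^2\abs{\hat g_{wv}(\omega_w)}^2)^{1/2}$. Thus \eqref{eq:energy2} becomes an equality for every $m$ as $R\to\infty$. Lemma \ref{lem:merge} completes the proof.
\end{proof}

\begin{remark}
The upper bounds in this paper use only that the filters have bounded Fourier transforms. They therefore allow the $\delta$-filters that \cite{BSZ} inserts to join different layers. The lower bounds use integrability. We make no claim of optimality for $p$-norm blocks with $p<2$ or for multiplication blocks.
\end{remark}

\section{Examples of computing the Lipschitz constant}

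We compare three bounds for $\Lip(\Phi)^2$: the product $\Pi$ and the linear program $P$ of Remark \ref{rem:compare}, and the optimal value $\Lambda$. In both examples $d=1$. The filters are combinations of modulated Fej\'er kernels, so they are integrable.

\subsection{A repeated filter bank}

Take the binary tree of depth $M$, and use at every node
\[
\hat\phi(\omega)=\min\{1,2(1-\abs\omega)_+\},\qquad \hat g_\pm(\omega)=(1-\abs{\omega\mp1})_+ .
\]
For $\lambda\ge0$, the even function $\hat\phi^2+\lambda(\hat g_+^2+\hat g_-^2)$ is convex on $[0,\frac12]$ and on $[\frac12,1]$, and is at most $\lambda$ beyond $1$. Its maximum is therefore $\max\{1+\lambda/4,\lambda\}$.

\emph{The product.} We have $B_m^{(1)}=5/4$ for $m<M$ and $B_M^{(1)}=1$. So $\Pi=(5/4)^M$.

\emph{The linear program.} For $m<M$ we have $B_m^{(2)}=B_m^{(3)}=1$. The point with $y_0=\dots=y_M=1$, $y_{M+1}=0$, $z_0=\dots=z_{M-1}=1/4$ and $z_M=1$ is feasible. So $P\ge1+M/4$.

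\emph{The recursion.} Starting from the value $1$ in the last layer, we get $\Lambda=\sum_{m=0}^M4^{-m}<4/3$. At infinite depth $\Lambda=4/3$, while both earlier bounds diverge.

\subsection{Two branches with alternating gains}

Let $M\ge2$ be even, and attach two chains of length $M$ to the root. Put $\hat k(\omega)=(1-\abs\omega)_+$. Let $c_m=2$ for odd $m$ and $c_m=1/2$ for even $m$. The $m$-th filters of the two chains have Fourier transforms $c_m\hat k(\omega-2m)$ and $c_m^{-1}\hat k(\omega-2m)$. The output filter is $k$ in the last layer and zero in the others.

\emph{The product and the linear program.} Both use the larger gain in each layer after the first, and $\Pi=P=17\cdot4^{M-2}$.

\emph{The recursion.} The gains along each chain multiply to one, so $\Lambda=2$ for every even $M$.

In this example, consecutive filters have essentially disjoint frequency supports. Hence $\Phi=0$ if every nonlinearity is the identity. For the generic activation function of Theorem \ref{thm:main}, the same filters give $\Lip(\Phi)=\sqrt2$.

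\end{document}
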